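# Tight Evidence Lower Bounds for Score-Based Diffusion ODEs Exist Exactly from Order $d+2$

Claude

*Autonomous unpublished manuscript*

## Abstract

A score-based diffusion SDE has an evidence lower bound (ELBO) that holds at each data point, is exact for true models, and can be estimated from one value of the score network. We ask whether the corresponding diffusion ODE has such a bound if high-order derivatives of the network may be used. We answer this for all stable randomized estimators with a bounded number of adaptive network calls. In dimension $d$, an ELBO exists exactly from order $3$, and a tight ELBO exists exactly from order $d+2$. For each intermediate order we determine the optimal trade-off between the gap and the magnitude of the estimator. Two further obstructions hold at every order. No estimator has an error that is uniformly superlinear in the score error. Moreover, every valid bound that is a sum over noise levels, as score matching objectives are, loses a constant number of nats per dimension at some true model.

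## 1. Introduction

A score network defines two generative models: a reverse-time SDE (ScoreSDE) and a probability flow ODE (ScoreODE) (Song et al., 2021b). Score matching gives an ELBO for the first (Song et al., 2021a; Huang et al., 2021). The second has an exact likelihood, but evaluating it requires solving the ODE.

Lu et al. (2022) showed that first-order score matching does not account for the likelihood of the ScoreODE. They bounded its KL divergence by score errors of orders one to three, and trained networks to reduce these errors. Their bound involves uniform errors against the unknown data score, so it cannot be evaluated. This suggests the following question.

*Does the ScoreODE have an ELBO of its own, and of what order?*

The answer is summarized below. As in Lu et al., order $k$ means $k-1$ derivatives of the score network. The size $M$ measures the magnitude of the estimator (Sec. 2.2).

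| Model | Order | Smallest worst-case gap at true models |
|---|---|---|
| ScoreSDE (known) | $k\ge1$ | $0$ |
| ScoreODE | $k\le 2$ | no ELBO exists |
| ScoreODE | $3\le k\le d+1$ | $\Theta\big(M^{-(k-2)/(d+2-k)}\big)$ |
| ScoreODE | $k\ge d+2$ | $0$ |

Third order is thus the first order at which a bound is possible, but it permits a tight bound only in one dimension. In the dimension of CIFAR-10, a tight bound needs order $3074$.

For the constructions, we show that the ODE likelihood and the SDE bound integrate the same differential form along different paths. For the lower bounds, we show that boundedly many calls cannot locate the ODE trajectory, even when they are adaptive and return exact derivatives of an exact score. A perturbation in a thin tube around the trajectory then changes the likelihood and is rarely observed.

## 2. Score-Based Generative Models

### 2.1. ScoreODEs and the ELBO of ScoreSDEs

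Fix $v,T,B>0$ and put $\sigma_t^2=v+t$. We use the variance exploding process, with time equal to the added variance. Data distributions and their noised versions have the form
$$q_t=\nu*\mathcal N(0,\sigma_t^2I),\qquad 0\le t\le T,$$
where $\nu$ is a probability measure on $[-B,B]^d$.

A *model* is a pair $(s,\pi)$ consisting of a score field and a prior density. Both are smooth, and the denoiser takes values in $[-B,B]^d$ (Appendix A). The *true models* are the pairs $(s_q,q_T)$ with $s_q=\nabla\log q_t$.

Fix a point $x$, and let $\dot X_t=-\frac12s(X_t,t)$ with $X_0=x$. The negative log-likelihood of the ScoreODE is (Chen et al., 2018)
$$\mathcal L(x;s,\pi)=-\log\pi(X_T)+\frac12\int_0^T\nabla\!\cdot s(X_t,t)\,dt.\tag{1}$$
Let $Y_t=x+\sqrt t\,z$ with $z\sim\mathcal N(0,I)$. The upper bound of Song et al. (2021a, Theorem 3) on the negative log-likelihood of the ScoreSDE is
$$\mathcal J(x;s,\pi)=-\mathbb E\log\pi(Y_T)+\int_0^T\mathbb E\Big[\nabla\!\cdot s+\tfrac12|s|^2\Big](Y_t,t)\,dt.\tag{2}$$
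Both quantities equal $-\log q_0(x)$ at a true model. We include the prior in the model because, with a fixed Gaussian prior, even the SDE bound is exact only for Gaussian models (Lu et al., 2022, Appendices B and C).

### 2.2. Simulation-Free Bounds

A *call of order $k$* at $(y,t)$ returns
$$\partial_t^j\partial_y^\alpha s(y,t)\quad(j+|\alpha|\le k-1),\qquad \partial^\alpha\log\pi(y)\quad(|\alpha|\le k).$$
A model is *$R$-bounded* if all these numbers have absolute value at most $R(1+|y|)^R$ at every $(y,t)$.

**Definition 2.1.** An *estimator of order $k$ with $n$ calls* draws a random seed $\xi$, makes $n$ calls, and outputs a real number $Z$. Each location, and the output, is a measurable function of $\xi$ and the earlier answers. We require *stability*: for every $R$ there is an integrable $H_R(\xi)$ such that $|Z|\le H_R$ on all $R$-bounded models. The estimator has *$R$-size at most $M$* if one can take $\mathbb EH_R\le M$.

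Put $\operatorname{Gap}(s,\pi)=\mathbb EZ-\mathcal L(x;s,\pi)$. The estimator is an *ELBO* if its gap is nonnegative for every model. It is *tight* if its gap is also zero for every true model.

We work with negative log-likelihoods, so our ELBOs are upper bounds. Stability makes the order meaningful: without it, difference quotients with small random steps could imitate higher derivatives.

Replacing $\nabla\cdot s$ by $s\cdot z/\sqrt t$ in (2) and sampling $t$ uniformly gives a first-order estimator with two calls and mean $\mathcal J$. Definition 2.1 also covers high-order denoising losses with integrable weights, adaptive importance sampling with stable weights, and stable solvers with a fixed number of steps.

## 3. Relationship between the ELBO of ScoreSDEs and the Likelihood of ScoreODEs

In this section we compute $\mathcal L-\mathcal J$ exactly. We then bound it by quantities that do not involve the trajectory.

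### 3.1. The Pointwise Difference

Let $u=\frac12(\nabla\cdot s+|s|^2)$ and $(\nabla s)_{ij}=\partial_js_i$. Define
$$r=\partial_ts-\nabla u,\qquad \Omega=\nabla s-(\nabla s)^\top,\qquad b=s(\cdot,T)-\nabla\log\pi.$$
These are the score Fokker–Planck residual of Lai et al. (2023), the curl, and the prior mismatch. All three vanish at true models.

**Theorem 3.1** (Proof in Appendix B.1). *Let $\Delta_t=Y_t-X_t$ and $\Gamma^a_t=X_t+a\Delta_t$. For every model,*
$$\mathcal L-\mathcal J=\mathbb E\int_0^1\left\{\int_0^T\Delta_t\cdot\Big[r(\Gamma^a_t,t)+\Omega(\Gamma^a_t,t)\dot\Gamma^a_t\Big]dt-\Delta_T\cdot b(\Gamma^a_T)\right\}da.\tag{3}$$

This is Stokes' formula for the form $s\cdot dy+u\,dt$ on the surface between the two paths. It involves neither the data score nor the score of the ODE density.

### 3.2. Bounding the Likelihood by High-Order Residuals

Let $3\le k\le d+2$ and $m=k-2$. Define
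$$f=\sum_{j<m}\big(|\nabla^jr|+|\nabla^j\Omega|\big),\qquad f_T=\sum_{j<m}|\nabla^jb|,$$
$$\mathcal P_p=\int_0^T\!\!\int f(y,t)^p\,e^{-|y|}\,dy\,\frac{dt}{\sqrt t}+\int f_T(y)^p\,e^{-|y|}\,dy.$$
The weights are integrable, so $\mathcal P_p$ is the mean of an order-$k$ estimator with two nonadaptive calls. The same calls serve for every $p$.

**Theorem 3.2** (Proof in Appendix B.2). *There is $C=C(d,v,T,B)$ such that, with $C_x=Ce^{C|x|}$, every model satisfies the following.*

*(a) If $k=d+2$, then $|\mathcal L-\mathcal J|\le C_x\mathcal P_1$.*

*(b) If $3\le k\le d+1$ and $0<\delta\le1$, then*
$$|\mathcal L-\mathcal J|\le C_x\big[\delta^m+\delta^{m-d}(\mathcal P_1+\mathcal P_{d+1})\big].$$

Adding either right-hand side to $\mathcal J$ gives an ELBO with four nonadaptive calls. Its constants do not depend on any derivative bound for the network. The ELBO in (a) is tight.

## 4. Optimality of the Order

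We now show that neither adaptivity nor any fixed number of additional calls improves these orders and exponents.

### 4.1. The Two Thresholds

Let $G(M)$ be the infimum of $\sup_q\operatorname{Gap}(s_q,q_T)$ over ELBOs of order $k$ with $n$ calls and $R$-size at most $M$.

**Theorem 4.1** (Proof in Appendix D.1). *Fix any $x\in\mathbb R^d$ and $n\ge4$.*

*(a) If $k\le2$, there is no ELBO.*

*(b) If $3\le k\le d+1$, ELBOs exist and none is tight. For every sufficiently large fixed $R$,*
$$G(M)=\Theta\big(M^{-(k-2)/(d+2-k)}\big)\qquad(M\to\infty).$$

*(c) If $k\ge d+2$, there is a tight ELBO.*

The constants in (b) may depend on all parameters other than $M$. At third order, a gap of $\eta$ requires size $\Theta(\eta^{-(d-1)})$.

**Remark.** The lower bounds also hold when a fixed prior replaces $q_T$ throughout. They do not rely on models far from the truth either. If an estimator of order at most $d+1$ has zero gap at all true models, then its gap is negative at models arbitrarily close to true ones in $C^d$. Appendix D.1 proves both statements.

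### 4.2. The Gap near a True Model

The gap of the SDE bound is an integrated *squared* residual (Huang et al., 2021). For the ELBO in Theorem 3.2(a), we obtain only
$$\operatorname{Gap}(s_q+e,q_T)\le 2C_x\mathcal P_1=O(\|e\|_{C^{d+1}})$$
as $e\to0$, uniformly in $q$. Here $\|\cdot\|_{C^K}$ is the supremum norm of the space-time derivatives up to order $K$. This linear rate cannot be raised to a higher power.

**Theorem 4.2** (Proof in Appendix D.2). *Fix $x$, an estimator of any order with any number of calls, an integer $K\ge0$, and $\alpha>0$. There is no constant $C$ such that*
$$|\operatorname{Gap}(s_q+e,q_T)|\le C\|e\|_{C^K}^{1+\alpha}$$
*for all $q$ and all $e$ with $\|e\|_{C^K}\le1$ for which $(s_q+e,q_T)$ is a model.*

In particular, no estimator in Definition 2.1 is unbiased for the ODE log-likelihood. Also, the gap of a tight ELBO cannot have uniformly bounded second derivatives in $e$, since a nonnegative function with such derivatives is at most quadratic near its zeros.

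## 5. Objectives That Sum over Noise Levels

The bounds of Sec. 3 use $\partial_ts$, which compares nearby noise levels. Score matching objectives make no such comparison. In this section we show that it is necessary.

Call a real-valued objective, measurable in $x$, *separable* if it has the form
$$\mathcal F(x;s,\pi)=F\big(x;s(\cdot,T),\pi\big)+\int_0^TF_t\big(x;s(\cdot,t)\big)\,dt.$$
We impose one regularity condition. For each $x$ and any two score fields $s,s'$, the value of $F_t$ on their convex combinations must be bounded, locally uniformly in $t\in(0,T)$.

The functional $F_t$ may use all spatial derivatives at all points. The per-example high-order objective of Lu et al. is separable. So is any extension to higher orders with a polynomial loss and locally bounded weights.

**Theorem 5.1** (Proof in Appendix E). *There is $c=c(v,T,B)>0$, independent of $d$, with the following property. If $\mathcal F$ is separable and $\mathcal F\ge\mathcal L$ for all points and models, then for some data distribution $q$,*
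$$\mathbb E_{x\sim q_0}\big[\mathcal F(x;s_q,q_T)-\mathcal L(x;s_q,q_T)\big]\ge c\,d.$$

Raising the order of a score matching objective therefore cannot make it a nearly tight ELBO, even on average over the data.

## 6. Related Work

The closest works are Lu et al. (2022) and Lai et al. (2023). They bound the KL divergence of ScoreODEs using high-order score errors and the score Fokker–Planck residual, respectively. Deveney et al. (2023) bound the Wasserstein distance between the ODE and SDE by a Fokker–Planck residual. Su et al. (2025) give a KL bound for flow matching. The constants in these results depend on the regularity of the model. Ben-Hamu et al. (2022) bound $f$-divergences by a continuity-equation residual that requires the target density path. All of these compare distributions, whereas we study computable bounds at individual points.

Song et al. (2021a) note that (2) is not guaranteed to bound the ODE negative log-likelihood, although it did so in their experiments. Karczewski et al. (2025) and Skreta et al. (2025) track log-densities along diffusion paths. Their Itô formulas are closely related to the path integral used in Theorem 3.1. OuYang et al. (2026) learn few-step approximations of the likelihood, which are not one-sided bounds.

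Our lower bounds use two classical ideas from information-based complexity. One is averaging over bump perturbations (Bakhvalov, 1959), and the other is conditioning Gaussian measures on adaptive linear information (Traub et al., 1988). The additional difficulty here is that true scores are analytic, so every call carries global information about the trajectory. Lemma C.1 addresses this. Xun and Price (2026) prove query lower bounds for the different problem of sampling with approximate scores.

## 7. Conclusion

We determined the orders at which ScoreODEs admit simulation-free ELBOs: three for validity and $d+2$ for tightness. The gap of a tight bound cannot be uniformly superlinear in the score error, and a nearly tight bound must couple noise levels.

These results concern existence. The constants grow with dimension, and we do not propose the constructions as practical image objectives. The lower bounds do not exclude KL guarantees of lower order. Nor do they cover randomized solvers with an unbounded number of steps (Rhee and Glynn, 2015). The dependence of the optimal gap on the number of calls remains open.

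## Appendix A. Assumptions

**Assumption A.1.** A model satisfies the following.

1. The functions $s$ and $\log\pi$ are smooth. They and each of their derivatives grow at most polynomially in $y$, uniformly in $t\in[0,T]$.
2. The denoiser $D(y,t)=y+\sigma_t^2s(y,t)$ takes values in $[-B,B]^d$.

Since $\frac{d}{dt}(X_t/\sigma_t)=-D(X_t,t)/(2\sigma_t^3)$, trajectories exist on all of $[0,T]$, and
$$|X_t|+|\dot X_t|\le C(1+|x|)\tag{4}$$
uniformly over models.

For a true model, $D$ is the posterior mean of the sample from $\nu$. Its spatial derivatives are posterior cumulants times powers of $\sigma_t^{-2}$, so they are bounded uniformly in $\nu$. The heat equation gives $\partial_t\log q_t=u$, and hence $\partial_ts_q=\nabla u$. Thus for each order $k$, all true models are $R$-bounded for one $R$. Each time derivative of their trajectories from a fixed $x$ is also bounded uniformly in $\nu$.

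Constants denoted $C$ and $C_x$ may change from line to line.

## Appendix B. Construction of the Bounds

### B.1. Proof of Theorem 3.1

For an absolutely continuous path $\gamma$ starting at $x$, set
$$I(\gamma)=-\log\pi(\gamma_T)+\int_0^T\big[s(\gamma_t,t)\cdot\dot\gamma_t+u(\gamma_t,t)\big]dt.$$
Substituting $\dot X=-s/2$ gives $I(X)=\mathcal L$. Gaussian integration by parts gives $\mathbb E[s(Y_t,t)\cdot\dot Y_t]=\frac12\mathbb E\,\nabla\cdot s(Y_t,t)$, so $\mathbb EI(Y)=\mathcal J$.

With all fields evaluated on $\Gamma^a$,
$$\frac{d}{da}I(\Gamma^a)=-\nabla\log\pi\cdot\Delta_T+\int_0^T\Big[\Delta\cdot(\nabla s)^\top\dot\Gamma^a+s\cdot\dot\Delta+\nabla u\cdot\Delta\Big]dt.$$
Since $\Delta_0=0$,
$$\int_0^Ts\cdot\dot\Delta\,dt=s(\Gamma^a_T,T)\cdot\Delta_T-\int_0^T\Delta\cdot\big(\partial_ts+\nabla s\,\dot\Gamma^a\big)dt.$$
Therefore
$$\frac d{da}I(\Gamma^a)=\Delta_T\cdot b-\int_0^T\Delta\cdot(r+\Omega\dot\Gamma^a)\,dt.$$
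Integrating in $a$ and taking expectations proves (3). All integrands are dominated by $t^{-1/2}$ times a polynomial in $|z|$, which justifies these operations. ∎

### B.2. Proof of Theorem 3.2

We first prove a version of the standard potential estimate behind Sobolev embedding.

**Lemma B.1.** *Let $F$ be smooth, with all derivatives of polynomial growth. For $1\le m\le d$ and $0<t\le T$,*
$$\mathbb E\Big[(1+|z|)\int_0^1|\Delta_t||F(\Gamma^a_t)|\,da\Big]\le C_x\sum_{j<m}\int|\nabla^jF(y)|\,|y-X_t|^{m-d}e^{-|y|}dy.$$

*Proof.* Put $\zeta=\Delta_t/\sqrt t$. By (4), $|\zeta-z|\le C(1+|x|)$. Hence $(1+|z|)$ times the Gaussian density is at most $C_xe^{-(1+\sqrt T)|\zeta|}$.

The inner integral runs along the segment from $X_t$ in direction $\theta=\zeta/|\zeta|$. This segment reaches distance $\rho$ only if $|\zeta|\ge\rho/\sqrt T$. Polar coordinates in $\zeta$ therefore bound the left side by
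$$C_x\int_{S^{d-1}}\int_0^\infty|g_\theta(\rho)|\,d\rho\,d\theta,\qquad g_\theta(\rho)=e^{-\rho}F(X_t+\rho\theta).$$
Integrating $m-1$ times from infinity gives
$$\int_0^\infty|g_\theta|\,d\rho\le\frac1{(m-1)!}\int_0^\infty\rho^{m-1}|g_\theta^{(m-1)}|\,d\rho.$$
Now apply the product rule and put $y=X_t+\rho\theta$. Then $\rho^{m-1}d\rho\,d\theta=|y-X_t|^{m-d}dy$, and $e^{-\rho}\le C_xe^{-|y|}$ by (4). ∎

We have $1+|\dot\Gamma^a_t|\le C_x(1+|z|)t^{-1/2}$. Applying the lemma to $r$, $\Omega$ and $b$ in (3) gives
$$|\mathcal L-\mathcal J|\le C_x\left[\int_0^T\!\!\int\frac{f(y,t)e^{-|y|}}{|y-X_t|^{d-m}}\,dy\,\frac{dt}{\sqrt t}+\int\frac{f_T(y)e^{-|y|}}{|y-X_T|^{d-m}}\,dy\right].$$
When $m=d$ the trajectory disappears, which proves (a).

For $m<d$, put $\kappa=(|y-X_t|/\delta)^{m-d}$. Outside the ball of radius $\delta$ about $X_t$ we have $\kappa\le1$. Using Young's inequality inside it gives
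$$\kappa f\le f+f^{d+1}+\kappa^{(d+1)/d}\,\mathbf 1_{\{|y-X_t|<\delta\}}.$$
The last term has integral $C\delta^d$, because $(d-m)(d+1)/d<d$. Multiply by $\delta^{m-d}$, and treat $f_T$ in the same way. This proves (b). ∎

## Appendix C. Hiding the Trajectory from Adaptive Calls

Fix $k$. Let $I=[-B/2,B/2]$ and $W=[T/3,2T/3]$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

For scalar $y$, let $\mathcal G_{y,t}$ be the space of functions $P(a)e^{-(y-a)^2/(2\sigma_t^2)}$, where $P$ is a polynomial of degree less than $2k$. For scalar $x$ and $y$, put
$$\Lambda_{x,y,t}(a)=\Phi\Big(\frac{y-a}{\sigma_t}\Big)-\Phi\Big(\frac{x-a}{\sigma_0}\Big).$$
In one dimension, calls measure $\nu$ against the spaces $\mathcal G$, while the trajectory is determined by $\int\Lambda\,d\nu=0$. The next lemma separates these two kinds of information, uniformly over the locations of the calls.

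**Lemma C.1.** *For every $J\ge1$ and $A>0$ there are $N$ and $c>0$ with the following property. Take any $J$ points $(y_j,t_j)\in\mathbb R\times[0,T]$, any $|x|,|y|\le A$, and any $t\in W$. Then there is a polynomial $P$ of degree at most $N$ that has norm one in $L^2(I)$, is orthogonal to the constants and to every $\mathcal G_{y_j,t_j}$, and satisfies*
$$\Big|\int_I\Lambda_{x,y,t}\,P\Big|\ge c.$$

*Proof.* Call an operator *elementary* if it has the form
$$\alpha(\partial_a+a/\sigma^2)-\beta,\qquad \alpha^2+\beta^2=1,\quad \sigma^2\in[v,v+T].$$
Let $\ell=2k(2^J-1)$. Consider the operators $L=\partial_a^{\ell+1}L_0$, where $L_0$ is a product of $\ell$ elementary operators. Their parameters range over a compact set.

*Step 1: some such $L$ annihilates the constants and all the $\mathcal G_{y_j,t_j}$.* Let $G_j$ be the $j$th Gaussian. The operator $\partial_a+(a-y_j)/\sigma_{t_j}^2$ is a nonzero multiple of an elementary operator. It sends $PG_j$ to $P'G_j$, and raises the degree of the polynomial multiplying any other Gaussian by at most one.

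Apply this operator $2^jk$ times, successively for $j=1,\dots,J$. The resulting $L_0$ annihilates all the spaces. Since $L_01$ is a polynomial of degree at most $\ell$, we also have $L1=0$.

*Step 2: no such $L$ annihilates $\Lambda=\Lambda_{x,y,t}$ on $I$.* Suppose one does. By analyticity, $L_0\Lambda$ is then a polynomial on $\mathbb R$. The product rule gives
$$L_0\Lambda=Q\Lambda+Q_1\,\varphi\Big(\frac{a-y}{\sigma_t}\Big)+Q_0\,\varphi\Big(\frac{a-x}{\sigma_0}\Big)$$
for polynomials $Q_0,Q_1$ and $Q=L_01$. Elementary operators send nonzero polynomials to nonzero polynomials, so $Q\ne0$. The right side tends to zero as $a\to+\infty$, and so it vanishes identically.

Put $\zeta=(a-y)/\sigma_t$ and divide by $Q\varphi(\zeta)$. Since $\sigma_t>\sigma_0$, we obtain
$$\frac{\Phi(-\zeta)}{\varphi(\zeta)}=-\frac{Q_1(a)}{Q(a)}+O(\zeta^{-j})\quad\text{for every }j,\qquad \zeta\to+\infty.$$
The left side is Mills' ratio. Its asymptotic series $\sum_{j\ge0}(-1)^j(2j-1)!!\,\zeta^{-2j-1}$ diverges for every $\zeta$. A rational function has a convergent expansion near infinity. This contradicts the uniqueness of asymptotic expansions.

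*Step 3: uniformity.* Let $\psi_j(a)=(B^2/4-a^2)^{2\ell+1}a^j$. By Step 2 and density of polynomials, for each $(L,x,y,t)$ there is a $j$ with $\int_I(L\Lambda)\psi_j\ne0$. By continuity and compactness, there are $j_0$ and $c_0>0$ such that
$$\max_{j\le j_0}\Big|\int_I(L\Lambda)\psi_j\Big|\ge c_0$$
for all parameters.

Take $L$ from Step 1 and a maximizing $j$. Put $P=L^*\psi_j$, where $L^*$ is the formal adjoint. The order of $L$ is at most $2\ell+1$, so integration by parts produces no boundary terms. Hence $P$ has the required orthogonality, and $|\int_I\Lambda P|\ge c_0$. It is a polynomial of uniformly bounded degree and norm. Normalizing it completes the proof. ∎

Now fix $x\in\mathbb R^d$ and $n$. By (4), choose $A\ge1+|X_t|$ for all models and times. Take $N$ and $c$ from Lemma C.1 with $J=2n$.

Let $P_1,\dots,P_N$ be an orthonormal basis of the mean-zero polynomials on $I$ of degree at most $N$. For $w=(w^1,\dots,w^d)\in(\mathbb R^N)^d$, define
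$$\nu^i(da)=\Big(\frac1B+\sum_jw^i_jP_j(a)\Big)\mathbf 1_I(a)\,da,\qquad q^i_t=\nu^i*\mathcal N(0,\sigma_t^2),\qquad q^w_t=\bigotimes_iq^i_t.$$
For $w$ in a small open ball about zero, each $\nu^i$ is a probability measure. Fix a probability measure $\mu$ with a smooth density compactly supported in this ball. Write $X_t(w)$ for the trajectory of the true model $q^w$, and $U(w)$ for its first coordinate at time $T/2$.

A *probe* at $(y,t)$ reveals $\partial^jq^i_t(y_i)$ and $\partial^jq^i_T(y_i)$ for all $i$ and all $j<2k$. These are affine functions of $w$, defined for all $w$. A *strategy* makes $n$ probes, choosing each location measurably from the values already revealed.

By the heat equation, a probe determines the answer to an order-$k$ call on $(s_{q^w}+e,q^w_T)$, for any fixed field $e$. An estimator with a fixed seed therefore defines a strategy. If a revealed density is nonpositive, which can happen only outside the ball, we give the estimator the answer zero.

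**Lemma C.2.** *The following hold with constants independent of the strategy.*

*(a) For $0<\delta\le1$, the $\mu$-probability that some probe satisfies $t\in W$ and $|y-X_t(w)|\le\delta$ is at most $C\delta^d$.*

*(b) If $Z$ is a function of the revealed values with $|Z|\le1$, then $|\mathbb E_\mu[Ze^{\mathrm i\omega U}]|\le C_j\omega^{-j}$ for every $j$ and all $\omega\ge1$.*

*Proof.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{dN}$. The function $\rho=d\mu/d\gamma$ is smooth and compactly supported.

Under $\gamma$, the conditional law of $w$ after any number of probes is a standard Gaussian on an affine space $\bar w+V$. Here $\bar w\perp V$ and $V=V_1\times\dots\times V_d$, where $V_i$ is the common kernel of the linear parts of the measurements of $w^i$. This follows by induction, because the next measurements are fixed once the earlier answers are given.

By Lemma C.1, the vector
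$$\lambda(x_i,y_i,t)=\Big(\int_I\Lambda_{x_i,y_i,t}P_j\Big)_{j\le N}$$
has a projection on $V_i$ of norm at least $c$ whenever $|y_i|\le A$ and $t\in W$.

For $w$ in the ball, let $F^i_t$ be the distribution function of $q^i_t$. The heat equation gives $\frac d{dt}F^i_t(X^i_t)=0$. Hence
$$\int\Lambda_{x_i,y_i,t}\,d\nu^i=F^i_t(y_i)-F^i_0(x_i)=F^i_t(y_i)-F^i_t(X^i_t).\tag{5}$$

(a) Suppose that $w\in\operatorname{supp}\mu$ and that the next probe satisfies the stated condition. Then $|y_i|\le A$, and the left side of (5) has absolute value at most $\delta/\sqrt{2\pi v}$ for every $i$.

Under $\gamma$, given the past, these $d$ affine functions are independent Gaussians with standard deviations at least $c$. They are all this small with probability at most $C\delta^d$. Sum over the probes and multiply by $\sup\rho$.

(b) By (5) and the implicit function theorem, $U$ is smooth on the ball, and
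$$\nabla_{w^1}U=-\frac{\lambda(x_1,U,T/2)}{q^1_{T/2}(U)}.$$
Thus $|\nabla_VU|\ge c\sqrt{2\pi v}$ for every $V$ that can occur. Conditioning on all revealed values gives
$$\mathbb E_\mu[Ze^{\mathrm i\omega U}]=\mathbb E_\gamma\Big[Z\int_V\rho(\bar w+w')e^{\mathrm i\omega U(\bar w+w')}\gamma_V(dw')\Big],$$
where $\gamma_V$ is the standard Gaussian on $V$.

The operator $(\mathrm i\omega|\nabla_VU|^2)^{-1}\nabla_VU\cdot\nabla_V$ fixes $e^{\mathrm i\omega U}$. Integrate by parts with it $j$ times. All derivatives of $U$ and $\rho$ are bounded on the fixed compact support of $\rho$. The inner integral is therefore at most $C_j\omega^{-j}$ in absolute value, uniformly in $V$ and $\bar w$. ∎

## Appendix D. Lower Bounds for Adaptive Estimators

### D.1. Proof of Theorem 4.1

Part (c) follows from Theorem 3.2(a).

For the upper bound in (b), put $m=k-2$. The ELBO from Theorem 3.2(b) has gap $C_x\delta^m$ at true models and $R$-size at most $C\delta^{m-d}$. Taking $\delta=(C/M)^{1/(d-m)}$ gives the bound.

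For the lower bounds, fix an estimator and use the family $q^w$ of Appendix C. Choose a smooth $\chi\ge0$ supported in $W$ with $\int\chi=2/d$. Choose a smooth $\psi$ supported in the unit ball and equal to one near zero. For $h>0$ and $0<\delta\le1$, define
$$e_w(y,t)=h\,\chi(t)\,\big(y-X_t(w)\big)\,\psi\Big(\frac{y-X_t(w)}\delta\Big).$$
This perturbation has three properties, uniformly in $w\in\operatorname{supp}\mu$.

- Its derivatives of total order $j$ are $O(h\delta^{1-j})$.
- If $h\delta$ is small, then $(s_{q^w}+e_w,q^w_T)$ is a model, since the true denoiser lies in $I^d$.
- It vanishes on the trajectory and has divergence $d\,h\chi(t)$ there. The trajectory is therefore unchanged, and (1) increases by exactly $h$.

Suppose that the true and perturbed models are all $R$-bounded. Let $E$ be the event that the run on the true model makes a call with $t\in W$ and $|y-X_t(w)|\le\delta$. Off $E$, the two runs with the same seed are identical. Hence
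$$\operatorname{Gap}(s_{q^w}+e_w,q^w_T)\le\operatorname{Gap}(s_{q^w},q^w_T)-h+2\,\mathbb E_\xi[H_R\mathbf 1_E].\tag{6}$$
Lemma C.2(a) applies to each seed separately. The $\mu$-average of the last term is thus at most $C\delta^d\,\mathbb EH_R$. For an ELBO, the left side of (6) is nonnegative, so
$$\sup_q\operatorname{Gap}(s_q,q_T)\ge h-C\delta^d\,\mathbb EH_R.\tag{7}$$

If $k\le2$, fix any $h$. The perturbed models are $R$-bounded for an $R$ independent of $\delta$. Letting $\delta\to0$ shows that the supremum is at least $h$, and hence is infinite. But stability and Appendix A make it finite. This proves (a).

If $3\le k\le d+1$, take $h=\delta^m$. The derivatives of $e_w$ up to order $k-1$ are then bounded, so any sufficiently large fixed $R$ works. If $\mathbb EH_R\le M$ and $M$ is large, choose $\delta=(2CM)^{-1/(d-m)}$. The right side of (7) is then at least $\delta^m/2$. This proves the lower bound in (b). Every estimator has finite $R$-size, so none of these ELBOs is tight. ∎

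For the remark after Theorem 4.1, note that the perturbation leaves $X_T$ unchanged. The proof therefore applies with any fixed prior. For its last assertion, take $h=\delta^{d-1/2}$. Then $\|e_w\|_{C^d}=O(\delta^{1/2})$, and the average of the right side of (6) is negative for small $\delta$.

### D.2. Proof of Theorem 4.2

Suppose that the stated inequality holds for an estimator of order $k$ with $n$ calls. Use the family of Appendix C with $n+1$ probes, the additional probe being at $(x,0)$.

Let $\tilde X$ be the trajectory of $s_q+e$. The heat equation gives
$$\frac d{dt}\log q_t(\tilde X_t)=\frac12\big(\nabla\cdot s_q-s_q\cdot e\big)(\tilde X_t,t).$$
Combining this with (1),
$$\mathcal L(x;s_q+e,q_T)=-\log q_0(x)+\frac12\int_0^T(\nabla\cdot e+s_q\cdot e)(\tilde X_t,t)\,dt.\tag{8}$$

Choose a smooth $\chi$ supported in $[-1,1]$ with integral $2$. Choose an integer $\kappa\ge2\max(k,K)+2$ such that $\kappa\alpha\ge(2K+1)(1+\alpha)+1$. For large $\omega$, set
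$$h=\omega^{-\kappa},\qquad e(y,t)=h\,\omega\,\chi\big(\omega^2(t-T/2)\big)\sin(\omega y_1)\,(1,0,\dots,0).$$
This field does not depend on $w$. The pairs $(s_{q^w}+e,q^w_T)$ are models, and they are $R$-bounded for one $R$. Also $\|e\|_{C^K}=O(h\omega^{2K+1})$, so their gaps are $O(h/\omega)$ by assumption.

The perturbation acts for a time $2\omega^{-2}$. By (4), during this time the first coordinate of $\tilde X_t$ is $U(w)+O(\omega^{-2})$. Equation (8) now gives
$$\mathbb E_\xi\big[Z+\log q_0^w(x)\big]=h\cos(\omega U(w))+O(h/\omega)$$
uniformly on $\operatorname{supp}\mu$. Multiply by $\cos(\omega U)$ and average over $\mu$.

For each seed, $Z+\log q_0^w(x)$ is a function of the revealed values. On $\operatorname{supp}\mu$ it is bounded by $H_R(\xi)+C$, and we may truncate it at this level elsewhere. Lemma C.2(b) with $j=\kappa+1$ shows that the left side becomes $O(h/\omega)$.

The same lemma, with frequency $2\omega$, shows that the right side becomes $h/2+O(h/\omega)$. This is a contradiction for large $\omega$. ∎

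## Appendix E. Proof of Theorem 5.1

Write $g_q(x)=\mathcal F(x;s_q,q_T)+\log q_0(x)\ge0$.

**Exchanging scores.** Take two data distributions $q,q'$, with trajectories $X,X'$ from $x$. Fix $\tau\in(0,T)$ and put $\psi=\log(q'_\tau/q_\tau)$.

Form one model by using $s_q$ before $\tau$ and $s_{q'}$ afterwards, with prior $q'_T$. Form a second model with the roles reversed. By (1), their negative log-likelihoods are
$$-\log q_0(x)-\psi(X_\tau)\qquad\text{and}\qquad-\log q'_0(x)+\psi(X'_\tau).$$
By separability, their objectives have the same sum as the objectives of the two true models. Therefore
$$g_q(x)+g_{q'}(x)\ge\Xi_{q,q'}(x):=\psi(X'_\tau)-\psi(X_\tau).\tag{9}$$

To remain within Assumption A.1, make each switch by smooth convex interpolation over an interval of length $\varepsilon$. As $\varepsilon\to0$, the objectives converge by the local boundedness of $F_t$. The likelihoods converge by (4) and continuous dependence of ODE solutions. This justifies (9).

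The function $\Xi_{q,q'}$ is continuous in $x$ and symmetric in $q,q'$. For product distributions it is a sum over coordinates.

**A one-dimensional pair with $\Xi>0$.** Take $x=1$ and $\nu=\delta_0$, so that $X_t=\sigma_t/\sigma_0$. Put $\kappa=B/(\sigma_0\sigma_{T/2})$ and
$$\nu'=(1-h)\delta_0+h\,\frac{e^{-\kappa}\delta_B+e^{\kappa}\delta_{-B}}{2\cosh\kappa}.$$
Then $q'_t/q_t=1-h+hS$, where
$$S(y,t)=e^{-B^2/(2\sigma_t^2)}\,\frac{\cosh(By/\sigma_t^2-\kappa)}{\cosh\kappa}.$$
The function $a(t)=\partial_yS(X_t,t)$ is positive before $T/2$ and negative afterwards. Differentiating the ODE in $h$ gives
$$X'_t=X_t+h\eta_t+O(h^2),\qquad\eta_t=-\frac{\sigma_t}2\int_0^t\frac{a(t')}{\sigma_{t'}}\,dt'.$$
For $\tau$ slightly larger than $T/2$, both $a(\tau)$ and $\eta_\tau$ are negative. Hence
$$\Xi_{q,q'}(1)=h^2a(\tau)\eta_\tau+O(h^3)>0$$
for small $h>0$.

Fix this $\tau$ and this pair, and call the two distributions $q^{(0)},q^{(1)}$. Write $\Xi$ for their function in (9). By continuity,
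$$c:=\frac12\int\min\big(q_0^{(0)},q_0^{(1)}\big)\,\Xi_+\,dx>0.$$

**Passing to dimension $d$.** For $\beta\in\{0,1\}^d$, put $q^\beta=\bigotimes_iq^{(\beta_i)}$. Let
$$\rho=\tfrac12\min\big(q_0^{(0)},q_0^{(1)}\big)\mathbf 1_{\{\Xi>0\}}.$$
Draw independent triples $(x_i,\beta_i,\beta'_i)$ with the following joint density. It equals $\rho(x_i)$ for each of the label pairs $(0,1)$ and $(1,0)$. It equals $\frac12q_0^{(j)}(x_i)-\rho(x_i)$ for the pair $(j,j)$.

Both $(x,\beta)$ and $(x,\beta')$ then have the law of a uniformly random label together with a sample from the distribution with that label. Averaging (9) gives
$$2\,\mathbb E_\beta\mathbb E_{x\sim q_0^\beta}\,g_{q^\beta}(x)\ \ge\ \sum_{i=1}^d\mathbb E\big[\mathbf 1_{\{\beta_i\ne\beta_i'\}}\Xi(x_i)\big]=2d\int\rho\,\Xi=2cd.$$
Hence some $q^\beta$ has average gap at least $cd$. ∎
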